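# Sharp bounds on the distance from quasi-geometric to geometric infinite divisibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on $\mathbf R_+$ is $\lambda$-quasi-geometrically infinitely divisible ($\lambda$-q.g.i.d.) if its Poisson mixture of intensity $\lambda$ is geometrically infinitely divisible (g.i.d.). Bouzar showed that the g.i.d. distributions are those that have this property for all $\lambda$. We determine how much a single $\lambda$ gives. A $\lambda$-q.g.i.d. distribution with finite mean $m$ lies within $m/(2\lambda)$ of the g.i.d. class in Zolotarev's metric of order two, and we prove that the constant $1/2$ cannot be lowered. The same holds for every commutative random summation scheme, including the classical one. Among $\lambda$-q.g.i.d. distributions with $r$-th moment at most one, the largest Lévy distance to the g.i.d. class, or to the infinitely divisible class, has exact order $\lambda^{-r/(2r+1)}$ as $\lambda\to\infty$. In total variation, a Baire generic $\lambda$-q.g.i.d. distribution lies at distance $3/4$ from the first class and $1-e^{-1}$ from the second. No distribution on $\mathbf R_+$ lies farther away.

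*Keywords and Phrases:* Poisson mixture, stability of characterizations, signed Lévy measure, probability metric, random summation.

*AMS Subject Classification:* 60E07

## 1. Introduction

A random variable (rv) is geometrically infinitely divisible (g.i.d.) if, for each $p\in(0,1)$, it is distributed as a sum of iid rv's whose number is independent of them and geometric with mean $1/p$. The notion comes from Klebanov et al. (1984), who showed that such rv's are infinitely divisible (i.d.). The cases of $\mathbf Z_+$ and $\mathbf R_+$ were treated by Aly and Bouzar (2000).

Let $X$ be an $\mathbf R_+$-valued rv and $N_\lambda(\cdot)$ an independent Poisson process of intensity $\lambda$. Puri and Goldie (1979) studied the laws of $X$ for which $N_\lambda(X)$ is i.d. Bouzar (2021) introduced the class $\mathcal G_\lambda$ of $\lambda$-q.g.i.d. laws, for which $N_\lambda(X)$ is g.i.d. He proved (Corollary 2.3) that these classes decrease, as $\lambda\to\infty$, to the class $\mathcal G_\infty$ of g.i.d. laws on $\mathbf R_+$. Both papers show by example that one intensity does not suffice. We know of no earlier estimate from below of the worst error that remains. Lindner et al. (2018) use the term "quasi-infinitely divisible" in a different sense.

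In this paper we find the size of that error. The law of $N_\lambda(X)/\lambda$ is an obvious g.i.d. approximation to a law in $\mathcal G_\lambda$, and its accuracy follows from standard estimates. We construct laws for which nothing does essentially better. Section 2 gives the best constant in Zolotarev's metric for laws with finite mean. Section 3 gives exact orders in the Lévy, Prokhorov and Wasserstein metrics under moment constraints. Section 4 shows that generic members of $\mathcal G_\lambda$ are as far from infinite divisibility in total variation as possible. Section 5 extends the best constant to general random summation schemes.

We close the introduction with notation and some known facts. The class $\mathcal G_\infty$ consists of the laws whose Laplace–Stieltjes transform (LST) is $1/(1+\psi)$, where
$$\psi(s)=as+\int_0^\infty(1-e^{-sx})\,\nu(dx),\qquad a\ge0,\quad \nu\ge0,\quad \int\min(1,x)\,\nu(dx)<\infty. \tag{1.1}$$
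These are the laws of subordinators stopped at an independent standard exponential time. A law with LST $\phi$ belongs to $\mathcal G_\lambda$ if and only if
$$[z^n]\,\frac1{\phi(\lambda(1-z))}\le0\qquad\text{for all } n\ge1, \tag{1.2}$$
where $[z^n]$ denotes the Taylor coefficient at $0$. The class $\mathcal G_\lambda$ is weakly closed, and $X\in\mathcal G_\lambda$ if and only if $cX\in\mathcal G_{\lambda/c}$ (Bouzar (2021), Propositions 2.2 and 2.5). The *$\lambda$-Poisson coefficients* of a finite signed measure $\sigma$ on $\mathbf R_+$ are
$$[z^n]\int e^{-\lambda(1-z)x}\,\sigma(dx)=\int e^{-\lambda x}\frac{(\lambda x)^n}{n!}\,\sigma(dx),\qquad n\ge0 .$$

A law and its distribution function are denoted by the same letter $F$. Its mean is $m(F)$ and its characteristic function is $\hat F$. We write $d_L$, $d_P$ and $d_K$ for the Lévy, Prokhorov and Kolmogorov metrics, and put
$$d_W(F,G)=\int|F(x)-G(x)|\,dx,\qquad d_{TV}(F,G)=\sup_B|F(B)-G(B)|.$$
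Zolotarev's metric of order two is
$$\zeta(F,G)=\sup\Big\{\Big|\int f\,d(F-G)\Big|:\ f\in C^2(\mathbf R)\text{ bounded},\ |f''|\le1\Big\}.$$
Trigonometric test functions give
$$|\hat F(\omega)-\hat G(\omega)|\le\omega^2\zeta(F,G). \tag{1.3}$$
The distance to a class is the infimum over its members. Finally, $\mathcal I$ is the class of i.d. laws on $\mathbf R$, and $\mathcal D$ is the class of convolution squares $H*H$ of laws on $\mathbf R$. Thus $\mathcal G_\infty\subset\mathcal I\subset\mathcal D$.

## 2. The best constant in Zolotarev's metric

We begin with the upper bounds. They are the usual estimates for the approximation operator of Szász (1950). See Pellerin et al. (2026) for a recent use of the same coupling.

**Proposition 2.1.** *Let $X$ have law $F\in\mathcal G_\lambda$. Then*

(i) $\zeta(F,\mathcal G_\infty)\le m(F)/(2\lambda)$;

(ii) $d_W(F,\mathcal G_\infty)\le\lambda^{-1/2}E\sqrt X$;

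(iii) *if $r>0$, $EX^r\le1$ and $\lambda\ge1$, then $d_L(F,\mathcal G_\infty)\le d_P(F,\mathcal G_\infty)\le C_r\lambda^{-r/(2r+1)}$.*

**Proof:** The rv $Y=N_\lambda(X)/\lambda$ is g.i.d., with $E(Y\mid X)=X$ and $\operatorname{Var}(Y\mid X)=X/\lambda$. Taylor's formula gives (i), and the Cauchy–Schwarz inequality gives (ii). For $0<\delta\le1$, Bernstein's inequality for the Poisson law gives
$$P(|Y-X|>\delta\mid X)\le2\exp\Big(-\frac{\lambda\delta^2}{2(X+\delta)}\Big)\le C_r'\Big(\frac{X+1}{\lambda\delta^2}\Big)^r .$$
For $\delta=\lambda^{-r/(2r+1)}$ the expectation of the right side is $O(\delta)$, which proves (iii). ∎

To show that (i) is sharp we use jump "distributions" of negative variance. The idea of making part of a Lévy measure negative while keeping the law positive is classical; see Cramér (1949). Here the negative part must also disappear under Poisson mixing.

**Lemma 2.2.** *Let $0<\eta<1$ and write $h=\lambda^{-1/2}$. There exist a constant $C$, an integer $k\ge1$ and, for all large $\lambda$, signed measures $\sigma_\lambda$ of total mass one such that*

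(i) *$\sigma_\lambda$ has a density that is bounded in modulus by $C/h$ and vanishes outside $[1-Ch,1+Ch]$;*

(ii) *the $\lambda$-Poisson coefficients of $\sigma_\lambda$ are nonnegative;*

(iii) $\int(x-1)^2\sigma_\lambda(dx)\le-(1-\eta)/\lambda$;

(iv) *$\Gamma*\sigma_\lambda\ge0$, where $\Gamma$ is the gamma law with shape $k$ and variance $1/\lambda$.*

Part (iv) is needed only in Section 5.

**Proof:** Let $Z$ be standard normal, with density $g$. By the uniqueness theorem for two-sided Laplace transforms, finite linear combinations of real exponentials are dense in $L^2((1+x^2)g(x)dx)$. Approximate the indicator of a short interval around $0$ by such a combination, square it, add a small positive constant and normalize. This produces
$$P(x)=\sum_{j=1}^Jc_je^{t_jx}>0,\qquad EP(Z)=1,\qquad EZ^2P(Z)<\eta/2,$$
with $t_1<\dots<t_J$ and all $c_j\ne0$. Positivity forces $c_1,c_J>0$. Put
$$x_j=e^{t_jh},\qquad w_j=c_j\exp\{\lambda(x_j-1)-t_j/h\},\qquad \sigma^0=\sum_jw_j\delta_{x_j}.$$
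The $n$-th $\lambda$-Poisson coefficient of $\sigma^0$ is exactly
$$e^{-\lambda}\frac{\lambda^n}{n!}\,P\big((n-\lambda)h\big)>0 .$$
As $\lambda\to\infty$, we have $w_j\to c_je^{t_j^2/2}$ and $u_j:=(x_j-1)/h\to t_j$. Hence the mass of $\sigma^0$ tends to $EP(Z)=1$, and
$$\lambda\int(x-1)^2\sigma^0(dx)\to\sum_jc_jt_j^2e^{t_j^2/2}=E(Z^2-1)P(Z)<-1+\eta/2 .$$
Normalize $\sigma^0$ to mass one and convolve it with the uniform law on $[0,\delta h]$. For a small fixed $\delta>0$, the resulting measure $\sigma_\lambda$ satisfies (i)–(iii).

For (iv) it suffices to show that $S(x)=\sum_jw_jf_k(x-u_j)\ge0$, where $f_k$ is the gamma density of shape $k$ standardized to mean $0$ and variance $1$. As $k,\lambda\to\infty$, the $j$-th term tends locally uniformly to $c_je^{t_jx}g(x)$. We can therefore fix $A$ so that the following hold for all large $k$ and $\lambda$:

- $S>0$ on $[-A,A]$;
- at $x=A$, the last term exceeds the sum of the moduli of the others;
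- at $x=-A$, the first term exceeds the sum of the moduli of the others.

Since $f_k$ is log-concave, $f_k(x-u_j)/f_k(x-u_J)$ is nonincreasing on $[A,\infty)$. Likewise $f_k(x-u_j)/f_k(x-u_1)$ is nondecreasing where its denominator is positive, and elsewhere all terms vanish. Thus $S\ge0$ everywhere. ∎

The next result shows that the bound in Proposition 2.1(i) is asymptotically attained near every g.i.d. law with finite positive mean.

**Proposition 2.3.** *Let $G_0\in\mathcal G_\infty$ have mean $m\in(0,\infty)$. There exist $F_\lambda\in\mathcal G_\lambda$ with mean $m$ such that, as $\lambda\to\infty$,*
$$F_\lambda\to G_0\ \text{weakly}\qquad\text{and}\qquad\lambda\,\zeta(F_\lambda,\mathcal G_\infty)\to m/2 .$$

**Proof:** Suppose first that $G_0$ is given by (1.1) with $a>0$ and with $\nu$ carried by a finite subset of $\{d,2d,\dots\}$, for some $d>0$. Put $\Lambda=\nu(\mathbf R_+)$ and $\omega=2\pi/d$, and fix $\eta\in(0,1)$.

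Let $\sigma_{\lambda,y}$ be the image of $\sigma_{\lambda y}$ under $x\mapsto yx$. Its $\lambda$-Poisson coefficients are nonnegative, and its second moment about $y$ is at most $-(1-\eta)y/\lambda$. Define
$$\nu_\lambda=\sum_y\nu(\{y\})\,\sigma_{\lambda,y},\qquad a_\lambda=m-\int x\,\nu_\lambda(dx),$$
$$\psi_\lambda(s)=a_\lambda s+\int(1-e^{-sx})\,\nu_\lambda(dx).$$
Then $a_\lambda\to a$ and $\psi_\lambda\to\psi$.

We claim that $1/(1+\psi_\lambda)$ is an LST for large $\lambda$. With $u(s)=1/(a_\lambda s+\Lambda+2)$ and $v(s)=1+\int e^{-sx}\nu_\lambda(dx)$, we have
$$\frac1{1+\psi_\lambda}=\frac u{1-uv}=\frac{u+u^2v}{1-u^2v^2}. \tag{2.1}$$
Put $\beta=(\Lambda+2)/a_\lambda$. The functions $u^2v$ and $u^2v^2$ are the Laplace transforms of
$$a_\lambda^{-2}xe^{-\beta x}\Big[1+\int(1-y/x)_+\,e^{\beta y}\rho(dy)\Big],\qquad x>0, \tag{2.2}$$
with $\rho=\nu_\lambda$ and $\rho=2\nu_\lambda+\nu_\lambda*\nu_\lambda$, respectively. These measures are carried by a fixed compact interval in $(0,\infty)$. On that interval the integrand is Lipschitz in $y$, uniformly in $x>0$ and in large $\lambda$. By Lemma 2.2(i), replacing $\nu_\lambda$ by the positive measure $\nu$ changes the integral by $O(\lambda^{-1/2})$, uniformly in $x$. So (2.2) is positive for large $\lambda$.

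Since $u(0)v(0)<1$, we may expand the last denominator in (2.1) in a geometric series. This shows that (2.1) is the transform, on $\operatorname{Re}s\ge0$, of a law $F_\lambda$. This law has mean $m$, satisfies (1.2), and tends weakly to $G_0$.

Every atom of $\nu$ is a multiple of $2\pi/\omega$, so Taylor expansion gives
$$\operatorname{Re}\psi_\lambda(-i\omega)=\int(1-\cos\omega x)\,\nu_\lambda(dx)\le-\frac{(1-\eta)(m-a)\omega^2}{2\lambda}+O(\lambda^{-2}).$$
For any $G\in\mathcal G_\infty$ we have $\operatorname{Re}(1/\hat G)\ge1$, that is, $|\hat G-\frac12|\le\frac12$. On the other hand, $f=\hat F_\lambda(\omega)$ satisfies
$$|f-\tfrac12|^2-\tfrac14=-|f|^2\operatorname{Re}\psi_\lambda(-i\omega),$$
and $f$ tends to $1/(1-ia\omega)$, a point of the circle $|z-\frac12|=\frac12$. It follows from (1.3) that
$$\liminf_{\lambda\to\infty}\lambda\,\zeta(F_\lambda,\mathcal G_\infty)\ge\frac{(1-\eta)(m-a)}{2(1+a^2\omega^2)}. \tag{2.3}$$

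Now let $G_0$ be general, and let $X$ have law $G_0$. The law of $dN_{1/d}(X)$ is g.i.d., has mean $m$, and tends to $G_0$ as $d\to0$. In (1.1) it has zero drift and a finite measure $\nu$ on $\{d,2d,\dots\}$. Truncate $\nu$ to a large finite set, multiply it by a constant slightly below one, and restore the mean by a drift $a>0$. For fixed $d$, both $a$ and the change in the law can be made arbitrarily small.

Thus $G_0$ is a weak limit of laws of the special form above, with mean $m$, $a\to0$ and $a\omega\to0$. A diagonal argument in (2.3), with $\eta\to0$, gives the lower limit $m/2$. Proposition 2.1(i) gives the upper limit. ∎

The ratio $\lambda\zeta(F,\mathcal G_\infty)/m(F)$ is unchanged when $(X,\lambda)$ is replaced by $(cX,\lambda/c)$. We obtain the following.

**Corollary 2.4.** *For every $\lambda>0$,*
$$\sup\Big\{\frac{\zeta(F,\mathcal G_\infty)}{m(F)}:\ F\in\mathcal G_\lambda,\ 0<m(F)<\infty\Big\}=\frac1{2\lambda}.$$

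## 3. The Lévy, Prokhorov and Wasserstein metrics

Our second construction adds one atom to a g.i.d. law with bounded density. Let $\kappa(y)=(1-\sqrt{1-4y})/2$. Then
$$\kappa=y+\kappa^2,\qquad \frac1{1-\kappa(y)}=\frac{\kappa(y)}y=\sum_{j\ge0}C_jy^j,$$
where the $C_j\le4^j$ are the Catalan numbers. Throughout this section $c=10^{-4}$.

**Lemma 3.1.** *Let $\lambda M\ge4$, $a=\sqrt{M/\lambda}$ and $0<\varepsilon\le1/8$. Put*
$$b(s)=\frac{e^{-(M-a)s}}{1+2as},\qquad \phi(s)=\frac1Z\Big[\frac1{(1+as)(1-\kappa(\varepsilon b(s)))}+c\varepsilon e^{-Ms}\Big], \tag{3.1}$$
*where the constant $Z$ is fixed by $\phi(0)=1$. Then $\phi$ is the LST of a law $F\in\mathcal G_\lambda$.*

**Proof:** The Catalan expansion shows that $\phi$ is an LST. By scaling we may take $\lambda=1$, so that $M=a^2$ and $a\ge2$. Substitute $s=1-z$ and regard all functions as power series in $z$. We write $\preceq$ for coefficientwise inequality, and $|f|$ for the series whose coefficients are the moduli of those of $f$.

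Let $L=1+a(1-z)$ and $P=e^{-M(1-z)}=\sum p_nz^n$. With $\xi=(n-M)/a$, the relation $p_{n-1}=np_n/M$ gives
$$[z^n]LP=(1-\xi)p_n,\qquad [z^n]L^2P=(\xi^2-2\xi-\xi/a)p_n .$$
Both are at most $(|\xi|+2)^2p_n\le10e^{|\xi|/3}p_n$ in modulus.

The law with LST $b$ has density at least $1/(2ae)$ on $[M-a,M+a]$. Hence
$$[z^n]\,b\ge\frac{p_n}{2e}\int_{-1}^1e^{-at}(1+t/a)^{a^2+a\xi}\,dt\ge\frac{p_n}{4e^2}\,e^{|\xi|/3}.$$
In the last step we kept only those $t$ that have the sign of $\xi$ and satisfy $\frac12\le|t|\le1$. We also used $\log(1+u)\ge u-u^2$ and $|\log(1+u)|\ge\frac23|u|$ for $|u|\le\frac12$.

Write $\kappa$ for $\kappa(\varepsilon b)$ and put $w=c\varepsilon LP$. The identity $\kappa=\varepsilon b+\kappa^2$ gives $\varepsilon b\preceq\kappa$ and $\kappa^j\preceq\kappa$ for all $j\ge1$. Since $4e^2<30$, the preceding estimates imply
$$|w|\preceq\kappa/10,\qquad |Lw|\preceq\kappa/10 .$$
Therefore
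$$\frac1{Z\phi}=\frac{L(1-\kappa)}{1+w(1-\kappa)}=L-L\kappa+\sum_{j\ge1}(-1)^jLw^j(1-\kappa)^{j+1},$$
where the sum converges absolutely and is majorized by
$$\sum_{j\ge1}10^{-j}\kappa^j(1+\kappa)^{j+1}\preceq\sum_{j\ge1}10^{-j}2^{j+1}\kappa=\kappa/2 .$$

Finally, $(2L-1)b=e^{-(M-a)(1-z)}\succeq0$, and $\kappa$ is $b$ times a series with nonnegative coefficients. Hence $L\kappa\succeq\kappa/2$. We conclude that $1/(Z\phi)\preceq L=1+a-az$, which gives (1.2). ∎

Fix $\theta>0$ so small that
$$2\theta+16\sqrt{13\theta}<c/2. \tag{3.2}$$

**Lemma 3.2.** *Let $F$ be given by (3.1), with $\varepsilon\le\theta$ and $\sqrt{\lambda M}\ge8+2\log(1/\varepsilon)$. No $G\in\mathcal D$ satisfies*
$$F(x-\theta a)-\theta\varepsilon\le G(x)\le F(x+\theta a)+\theta\varepsilon\qquad\text{for all }x\in\mathbf R. \tag{3.3}$$

**Proof:** We have $1\le Z\le1+2\varepsilon$. So $F$ consists of an atom at $M$, of mass between $c\varepsilon/2$ and $\varepsilon$, and a part with density at most $1/a$. Also $1-F(x)\le e^{-x/a}+2\varepsilon$ for $x\ge0$. Since $M/a=\sqrt{\lambda M}$, it follows that $1-F(M/2-4a)\le3\varepsilon$.

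Suppose that (3.3) holds and that $G$ is the law of $Y_1+Y_2$, with $Y_1,Y_2$ iid. A closed interval of length $8\theta a$ has $G$-measure at most $10\theta+\varepsilon+2\theta\varepsilon\le13\theta$. Thus $Y_1$ falls in any given closed interval of length $4\theta a$ with probability at most $\sqrt{13\theta}$.

Next, $P(Y_2<-a)^2\le G(-2a)\le\theta\varepsilon\le1/4$. Therefore
$$\tfrac12P(Y_1\ge M/2-a)\le P(Y_1+Y_2\ge M/2-2a)\le1-F(M/2-4a)+\theta\varepsilon\le4\varepsilon .$$

Let $J=[M-2\theta a,M+2\theta a]$. If $Y_1+Y_2\in J$, then one summand is at least $M/2-a$. Given that summand, the other lies in a specified interval of length $4\theta a$. Hence $G(J)\le16\varepsilon\sqrt{13\theta}$. But the atom at $M$ and (3.3) give $G(J)\ge(c/2-2\theta)\varepsilon$. This contradicts (3.2). ∎

**Proposition 3.3.** *Let $r>0$, and let $\mathcal C$ be any class of laws with $\mathcal G_\infty\subset\mathcal C\subset\mathcal D$. For a metric $d$ put*
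$$\Delta_\lambda(d)=\sup\Big\{d(F,\mathcal C):\ F\in\mathcal G_\lambda,\ \int x^rF(dx)\le1\Big\}.$$
*As $\lambda\to\infty$, with constants depending only on $r$,*

(i) $\Delta_\lambda(d_L)\asymp\Delta_\lambda(d_P)\asymp\lambda^{-r/(2r+1)}$;

(ii) $\Delta_\lambda(d_W)\asymp\lambda^{-1/2}$ *if* $r\ge1/2$;

(iii) $\Delta_\lambda(\zeta)\asymp\lambda^{-1}$ *if* $r\ge1$;

(iv) $\Delta_\lambda(d_K)\asymp1$.

**Proof:** The upper bounds follow from Proposition 2.1 and $d_K\le1$.

Let $F$ be as in Lemma 3.2 and let $G\in\mathcal D$. The failure of (3.3) gives
$$d_P(F,G)\ge d_L(F,G)\ge\theta\min(a,\varepsilon). \tag{3.4}$$
By monotonicity it also gives an interval of length $\theta a$ on which $F-G$ has constant sign and modulus at least $\theta\varepsilon$. Thus, for an absolute constant $c'>0$,
$$d_K(F,G)\ge\theta\varepsilon,\qquad d_W(F,G)\ge\theta^2\varepsilon a,\qquad\zeta(F,G)\ge c'\varepsilon a^2. \tag{3.5}$$
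For the last bound, integrate by parts and take $f'$ to be a smooth nonnegative bump on that interval.

It remains to control the moments. The $j$-th term of the Catalan expansion in (3.1) has weight at most $(4\varepsilon)^j$. It corresponds to the law of $j(M-a)+aE_0+2a(E_1+\dots+E_j)$, where the $E_i$ are independent standard exponentials. For $j\ge1$ its $r$-th moment is $O((jM)^r)$. Hence, for some constant $K_r$,
$$\int x^rF(dx)\le K_r(a^r+\varepsilon M^r).$$

For (i) take $M=\lambda^{1/(2r+1)}$ and $\varepsilon=M^{-r}/(2K_r)$, so that $a=M^{-r}$, and use (3.4). For (ii)–(iv) take $M=1$ and $\varepsilon=\min(\theta,1/(2K_r))$, and use (3.5). In both cases the moment constraint and the hypotheses of Lemma 3.2 hold for large $\lambda$. ∎

**Remark:** For laws with mean at most one, the Lévy rate is $\lambda^{-1/3}$. It does not improve if all i.d. laws, or even all convolution squares, are allowed as approximations.

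## 4. Total variation

The category argument in this section is modelled on those of Parthasarathy et al. (1962) for indecomposable laws and Kaufman (1967) for Kronecker sets. To run it inside $\mathcal G_\lambda$ we need a perturbation lemma. Its proof uses a weighted convolution algebra, as in Chover et al. (1973).

**Lemma 4.1.** *Let $\lambda>0$. There is a weakly dense subset $\mathcal S$ of $\mathcal G_\lambda$ with the following property. Let $F\in\mathcal S$, and let $F_k$ be laws on $\mathbf R_+$ that tend weakly to $F$ and agree with $F$ outside a fixed interval $[0,R]$. Then $F_k\in\mathcal G_\lambda$ for all large $k$.*

**Proof:** By scaling take $\lambda=1$. Let $\mathcal S$ consist of the laws for which the numbers $-n^2[z^n]\,(1/\phi(1-z))$, $n\ge1$, lie between two positive constants.

We first show that $\mathcal S$ is dense. The sequence $1/((n+1)(n+2))=\int_0^1(1-p)p^n\,dp$ is a mixture of geometric laws. It is therefore the sequence of $1$-Poisson coefficients of some law, whose LST we call $g$. For an LST $\phi$ from $\mathcal G_1$ and $0<q<1$, define the LSTs
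$$\phi_q(s)=\frac{\phi(1-q+qs)}{\phi(1-q)},\qquad\tilde\phi_q=\frac{q\phi_q}{1-(1-q)g\phi_q}.$$
For $n\ge1$, the coefficients of $1/\phi_q(1-z)=\phi(1-q)/\phi(1-qz)$ are nonpositive and $O(q^n)$. Since $q/\tilde\phi_q=1/\phi_q-(1-q)g$, the law with LST $\tilde\phi_q$ lies in $\mathcal S$. Moreover $\tilde\phi_q\to\phi$ as $q\to1$.

Now let $\mathcal A$ be the Banach space of power series with finite norm $\|f\|=\sup_n(n+1)^2|[z^n]f|$. It satisfies $\|f_1f_2\|\le C\|f_1\|\|f_2\|$. Let $F\in\mathcal S$ and $P(z)=\phi(1-z)$, so that $1/P\in\mathcal A$. Let $P+D_k$ be the corresponding function for $F_k$.

Each coefficient of $D_k$ tends to zero, and $|[z^n]D_k|\le2R^n/n!$. Hence $\|D_k\|\to0$, and
$$\frac1{P+D_k}=\frac1P\sum_{j\ge0}\Big(-\frac{D_k}P\Big)^j\longrightarrow\frac1P\quad\text{in }\mathcal A .$$
By the definition of $\mathcal S$, (1.2) holds for $F_k$ when $k$ is large. ∎

Call $A\subset\mathbf R$ a *Sidon set* if $x_1+x_2=x_3+x_4$ with all $x_i\in A$ implies $\{x_1,x_2\}=\{x_3,x_4\}$. The first step of the next proof is a familiar fact about such sets.

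**Lemma 4.2.** *If $F$ is atomless and carried by a Borel Sidon set $A$, then $d_{TV}(F,\mathcal I)\ge1-e^{-1}$ and $d_{TV}(F,\mathcal G_\infty)\ge3/4$.*

**Proof:** For $u\ne v$, the sets $A-u$ and $A-v$ have at most one common point. If $H_1$ is an atomless law, then $H_1(A-u)>0$ for at most countably many $u$. Consequently
$$(H_1*H_2)(A)=0\quad\text{whenever }H_1\text{ and }H_2\text{ are atomless}. \tag{4.1}$$

Let $G\in\mathcal I$. If $G$ is atomless, so is its convolution square root, and $G(A)=0$. Otherwise $G$ is a translate of a compound Poisson law (Sato (1999), Theorem 27.4). Let $t$ be the mass of the atomless part of its Lévy measure, and let $N$ count the jumps from that part.

On $\{N=0\}$ the sum lies in a countable set $B$. On $\{N\ge2\}$ it avoids $A$ almost surely, by (4.1). Hence
$$G(A\setminus B)\le P(N=1)=te^{-t}\le e^{-1},\qquad\text{while}\qquad F(A\setminus B)=1 .$$

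Now let $G\in\mathcal G_\infty$. If $\psi$ in (1.1) is unbounded, the subordinator is strictly increasing. Then $G$ is atomless and $G(A)=0$. Otherwise $G$ is the law of a compound Poisson process at an exponential time. The same argument applies, now with $P(N=1)=t/(1+t)^2\le1/4$. ∎

**Proposition 4.3.** *Every law $F$ on $\mathbf R_+$ satisfies*
$$d_{TV}(F,\mathcal G_\infty)\le3/4,\qquad d_{TV}(F,\mathcal I)\le1-e^{-1}.$$
*For every $\lambda>0$, both are equalities for all $F$ in a dense $G_\delta$ subset of $\mathcal G_\lambda$ in the weak topology.*

**Proof:** The g.i.d. law $\sum_{j\ge0}2^{-j-1}F^{*j}$ dominates $F/4$. The i.d. law $e^{-1}\sum_{j\ge0}F^{*j}/j!$ dominates $F/e$. This proves the inequalities.

Let $U_n$ be the set of $F\in\mathcal G_\lambda$ whose atoms all have mass less than $1/n$. Let $V_n$ be the set of $F\in\mathcal G_\lambda$ such that
$$\int\big|\exp(itx)-\exp(ie^{-x})\big|\,F(dx)<1/n\qquad\text{for some real }t .$$
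Both sets are open in $\mathcal G_\lambda$.

To see that they are dense, let $X$ have law $F\in\mathcal S$ and choose $R$ with $P(X>R)<1/(2n)$. We modify $X$ only on $\{X\le R\}$. For $U_n$, add an independent uniform variable on $[0,1/k]$. For $V_n$, round $X$ up to the next solution of $kx-e^{-x}\in2\pi\mathbf Z$, which moves it by at most $2\pi/k$. By Lemma 4.1 the modified laws lie in $\mathcal G_\lambda$ for large $k$. They then lie in $U_n$ and $V_n$ respectively, and they tend to $F$.

Since $\mathcal G_\lambda$ is weakly closed, Baire's theorem shows that $\bigcap_n(U_n\cap V_n)$ is a dense $G_\delta$ in it. Any $F$ in this set is atomless. There is also a sequence $(t_j)$ such that $\exp(it_jx)\to\exp(ie^{-x})$ on a Borel set $A\subset\mathbf R_+$ with $F(A)=1$.

Suppose that $x_1+x_2=x_3+x_4$ in $A$. Then $e^{-x_1}+e^{-x_2}$ and $e^{-x_3}+e^{-x_4}$ agree modulo $2\pi$, and so they are equal. The two pairs of exponentials also have the same product, so they coincide. Thus $A$ is a Sidon set, and Lemma 4.2 applies. ∎

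## 5. Generalizations

Let $\mathcal N=\{M_p,\ p\in I\}$, with $\emptyset\ne I\subset(0,1)$, be a family of $\mathbf Z_+$-valued rv's with $EM_p=1/p$ whose generating functions $H_p$ commute under composition. A law is $\mathcal N$-i.d. if, for each $p\in I$, it is the law of a sum of $M_p$ iid rv's independent of $M_p$.

We use two known facts (Gnedenko and Korolev (1996), Section 4.6; Aly and Bouzar (2000); see also Bouzar (2021), Section 4). First, there is an $\mathbf R_+$-valued rv $T$ with $ET=1$ whose LST satisfies $\varphi(s)=H_p(\varphi(ps))$ for all $p\in I$. Second, the $\mathcal N$-i.d. laws on $\mathbf R_+$ are those with LST $\varphi(\psi)$, with $\psi$ as in (1.1). On $\mathbf Z_+$ they are those with generating function $\varphi(\sum_{n\ge1}q_n(1-z^n))$, with $q_n\ge0$ summable.

Let $\mathcal G^{\mathcal N}_\infty$ be the class of $\mathcal N$-i.d. laws on $\mathbf R_+$, and let $\mathcal G^{\mathcal N}_\lambda$ be the class of laws of $X\ge0$ for which $N_\lambda(X)$ is $\mathcal N$-i.d. The case $T=1$ is that of Puri and Goldie (1979).

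Either $T=1$ or $T$ is unbounded. Indeed, $T$ is distributed as $p(T_1+\dots+T_{M_p})$, with independent copies $T_i$. If $T$ is bounded, comparison of essential suprema gives $pM_p\le1$, and hence $M_p=1/p$. Then $\operatorname{Var}T=p\operatorname{Var}T$, so $T=1$.

Call $a>0$ *admissible* if $T=1$, or if
$$\liminf_{u\downarrow0}u^{-1}P(|T-1/a|\le u)>0. \tag{5.1}$$
A probability measure on $\mathbf R$ has positive lower derivative almost everywhere with respect to itself. Hence there are arbitrarily small admissible $a$.

Fix $\eta\in(0,1)$, and take $\sigma_\lambda,h,k,C$ from Lemma 2.2. Fix $\varepsilon>0$ and an admissible $a$, and put
$$\ell=\frac h{\sqrt k},\qquad t_0=\frac{k\ell}a,\qquad\rho=\varepsilon|\sigma_\lambda|,\qquad K=\frac1{t_0}\sum_{j\ge2}(3et_0)^j\rho^{*j}.$$
For large $\lambda$, the measure $K$ has mass and first moment $O(h)$. Define
$$\psi_\lambda(s)=\frac a\ell\log(1+\ell s)+\int(1-e^{-sx})\,(\varepsilon\sigma_\lambda+K)(dx). \tag{5.2}$$
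The gamma term smooths one signed jump in each period of length $t_0$. The measure $K$ compensates for signed jumps that arrive faster.

**Lemma 5.1.** *For large $\lambda$ we have $\operatorname{Re}\psi_\lambda\ge0$ on $\operatorname{Re}s\ge0$, and $\varphi(\psi_\lambda)$ is the LST, on this half-plane, of a law $F_\lambda\in\mathcal G^{\mathcal N}_\lambda$.*

**Proof:** Let $\gamma_t$ be the gamma law with shape $at/\ell$ and scale $\ell$, with $\gamma_0=\delta_0$. Put $\Lambda=\varepsilon+K(\mathbf R_+)$. Then $e^{-t\psi_\lambda}$ is the transform of the signed measure
$$\mu_t=e^{-\Lambda t}\,\gamma_t*\exp(t\varepsilon\sigma_\lambda)*\exp(tK),$$
where the exponentials of measures are taken under convolution. We first prove that
$$\mu_t\ge e^{-\Lambda t}\big(\gamma_t-t\,1_{\{t<t_0\}}\,\gamma_t*\rho\big). \tag{5.3}$$

Since $\gamma_{t_0}=\Gamma$, Lemma 2.2(iv) gives $\gamma_t*\sigma_\lambda^{*j}\ge0$ for $j\le t/t_0$. Hence
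$$\gamma_t*\exp(t\varepsilon\sigma_\lambda)\ge\gamma_t*(\delta_0-R_t),\qquad R_t=\sum_{j>t/t_0}\frac{t^j}{j!}\rho^{*j}.$$
For $j>t/t_0$ we have both $t^j/j!\le(et_0)^j$ and $t^j/j!\le(t/t_0)(et_0)^j$. Together with $\rho*K\le K/(3et_0)$, these bounds give
$$R_t*K\le\sum_{j\ge1}3^{-j}K=\tfrac12K,\qquad R_t\le t\,1_{\{t<t_0\}}\rho+\tfrac12tK .$$
Put $V=\exp(tK)-\delta_0$. Then $tK\le V$ and $R_t*V\le\frac12V$. So
$$(\delta_0-R_t)*(\delta_0+V)\ge\delta_0-t\,1_{\{t<t_0\}}\rho,$$
which proves (5.3).

In particular, $\mu_t$ is a probability measure for $t\ge t_0$, and so $\operatorname{Re}\psi_\lambda\ge0$. The total variation of $\mu_t$ is bounded for $t<t_0$. Thus $F_\lambda=E\mu_T$ is a finite signed measure of mass one, with transform $\varphi(\psi_\lambda)$. If $T=1$, it is positive as soon as $t_0\le1$.

If $T$ is unbounded, it remains to show that
$$E\big[T\,1_{\{T<t_0\}}\,\gamma_T*\rho\big]\le E\big[e^{-\Lambda T}\gamma_T\big]. \tag{5.4}$$
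Below, $C_1,c_1,c_2$ are positive constants independent of $\lambda$. Let $x_0=1-Ch$ and $B(v)=(1+v/\ell)^ke^{-v/\ell}$.

For $t<t_0$, the measure $\gamma_t*\rho$ is carried by $[x_0,\infty)$. By Lemma 2.2(i), its density at $x_0+v$ is at most
$$\varepsilon Ch^{-1}\,\Gamma([v-2Ch,\infty))\le C_1h^{-1}B(v).$$
Here we used $\Gamma([\ell y,\infty))=e^{-y}\sum_{i<k}y^i/i!$ for $y\ge0$. Also $E[T1_{\{T<t_0\}}]\le t_0P(0<T<t_0)=o(h)$. So the left side of (5.4) has density at most $o(1)B(v)$, uniformly in $v\ge0$.

Now let $|t-1/a|\le\sqrt h$. Then $\gamma_t$ has shape $n\sim1/\ell$, mean $1+O(\sqrt h)$, and standard deviation of exact order $\sqrt h$. By the local limit theorem, its density satisfies $f_t(x_0)\ge c_1h^{-1/2}$. Bernoulli's inequality gives $(1+v)^{n-1}\ge(1+(n-1)v/k)^k$. Therefore
$$f_t(x_0+v)=f_t(x_0)(1+v/x_0)^{n-1}e^{-v/\ell}\ge c_2h^{-1/2}B(v).$$
By (5.1), the right side of (5.4) dominates a density that is a fixed positive multiple of $B(v)$. This proves (5.4) for large $\lambda$, and so $F_\lambda$ is a law.

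Finally, (5.2) and Lemma 2.2(ii) show that $\psi_\lambda(\lambda(1-z))=\sum_{n\ge1}q_n(1-z^n)$ with $q_n\ge0$ summable. Hence $F_\lambda\in\mathcal G^{\mathcal N}_\lambda$. ∎

**Proposition 5.2.** *For every family $\mathcal N$ as above and every $\lambda>0$,*
$$\sup\Big\{\frac{\zeta(F,\mathcal G^{\mathcal N}_\infty)}{m(F)}:\ F\in\mathcal G^{\mathcal N}_\lambda,\ 0<m(F)<\infty\Big\}=\frac1{2\lambda}.$$

**Proof:** The proof of Proposition 2.1 applies unchanged and gives the upper bound. By scaling, $\lambda$ times the supremum does not depend on $\lambda$. We may therefore let $\lambda\to\infty$.

Fix $\eta\in(0,1)$, and choose a positive multiple $\omega$ of $2\pi$ with $\omega^2/(\omega^2+\pi^2)\ge1-\eta$. Since $ET=1$, the derivative $\varphi'$ is continuous on $\operatorname{Re}z\ge0$ and equals $-1$ at $0$. So there is $r>0$ such that
$$|\varphi(z)-\varphi(z')|\ge(1-\eta)|z-z'| \tag{5.5}$$
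for all $z,z'$ in the half-disc $\{|z|\le r,\ \operatorname{Re}z\ge0\}$. Choose $\varepsilon>0$ and an admissible $a\le\eta\varepsilon$ with $2\varepsilon+a(\omega+\pi)<r$.

Let $F_\lambda$ be given by Lemma 5.1. Then $m(F_\lambda)\to a+\varepsilon$, and
$$\psi_\lambda(s)\to\psi_\infty(s)=as+\varepsilon(1-e^{-s}),\qquad\operatorname{Re}s\ge0 .$$
Choose $G_\lambda\in\mathcal G^{\mathcal N}_\infty$, with LST $\varphi(\chi_\lambda)$, such that
$$\zeta(F_\lambda,G_\lambda)\le\zeta(F_\lambda,\mathcal G^{\mathcal N}_\infty)+\lambda^{-2}.$$
The right side tends to zero, so by (1.3) $G_\lambda$ and $F_\lambda$ have the same weak limit. As $\varphi$ is strictly decreasing, $\chi_\lambda\to\psi_\infty$ on $\mathbf R_+$. The i.d. laws with LSTs $e^{-\chi_\lambda}$ therefore converge weakly, and so $\chi_\lambda\to\psi_\infty$ on the imaginary axis as well.

For $v\in\{\pi,\omega,\omega\pm\pi\}$ we have $|\psi_\infty(-iv)|<r$. Hence (5.5) and (1.3) give, for large $\lambda$,
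$$|\psi_\lambda(-iv)-\chi_\lambda(-iv)|\le\frac{v^2}{1-\eta}\,\zeta(F_\lambda,G_\lambda). \tag{5.6}$$

For an exponent $\psi$ with a possibly signed Lévy measure $\nu$, put
$$\begin{aligned}D(\psi)&=\operatorname{Re}\big[2\psi(-i\omega)+2\psi(-i\pi)-\psi(-i\omega-i\pi)-\psi(-i\omega+i\pi)\big]\\&=2\int(1-\cos\omega x)(1-\cos\pi x)\,\nu(dx).\end{aligned}$$
Clearly $D(\chi_\lambda)\ge0$. The three parts of (5.2) contribute to $D(\psi_\lambda)$ as follows.

- The integrand is $O(x^4)$, and the gamma Lévy measure has fourth moment $6a\ell^3$. This part contributes $O(h^3)$.
- The measure $\rho^{*j}$ is carried within $jCh$ of the integer $j$, where the integrand is $O(j^2h^2)$. So $K$ contributes $O(h^3)$.
- Near $1$ the integrand is $\omega^2(x-1)^2+O((x-1)^4)$. By Lemma 2.2, $\varepsilon\sigma_\lambda$ contributes at most $-2(1-\eta)\varepsilon\omega^2/\lambda+O(h^4)$.

Combining these estimates with (5.6), we obtain
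$$\frac{2(1-\eta)\varepsilon\omega^2}{\lambda}-O(\lambda^{-3/2})\le D(\chi_\lambda)-D(\psi_\lambda)\le\frac{4(\omega^2+\pi^2)}{1-\eta}\,\zeta(F_\lambda,G_\lambda).$$
Hence
$$\liminf_{\lambda\to\infty}\frac{\lambda\,\zeta(F_\lambda,\mathcal G^{\mathcal N}_\infty)}{m(F_\lambda)}\ge\frac{(1-\eta)^3}{2(1+\eta)} .$$
Letting $\eta\to0$ completes the proof. ∎

We end with the classical case $T=1$. The Puri–Goldie class of intensity $\lambda$ contains $\mathcal G_\lambda$, and the bounds of Proposition 2.1 hold for it with $\mathcal I$ in place of $\mathcal G_\infty$. Thus all the orders in Proposition 3.3, under the same moment constraints, are also exact for the distance from that class to $\mathcal I$. By Proposition 4.3, its largest total variation distance to $\mathcal I$ is $1-e^{-1}$ for every $\lambda$. We have not determined the best constants in Proposition 3.3(i), (ii) and (iv), nor extended Sections 3 and 4 to other families $\mathcal N$.
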